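# Condensation in LQG Risk-Sensitive Major-Minor Systems: Decentralized Optima and Nash Equilibria beyond the Mean-Field Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large linear-quadratic-Gaussian (LQG) risk-sensitive systems after their mean-field strategies have ceased to have finite cost. The horizon is finite, the $N$ minor agents are identical, and information sets are generated by the noises. The major agent has the weight of $N$ minor agents and a volatility of order $N^{-1/2}$.

For the cooperative problem, whose criterion is the exponential of the total cost, we find the optimum over all decentralized controls for every $N$. Whenever it is finite, its limit solves a single-agent problem with an $H^\infty$ constraint. If the mean-field strategies violate this constraint, decentralization has a positive cost per agent, and propagation of chaos fails under the risk-neutral measure because a common noise appears.

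We then consider a centered game in which the major agent follows a fixed linear feedback and the minor agents interact only by sharing its cost. If this game has a finite value for $N=1$, it has an exact finite-cost Nash equilibrium for every $N$. Strictly beyond the breakdown of the mean-field game, no sequence of symmetric finite-cost equilibria converges to the mean-field strategy, and the symmetric linear equilibria hold the system at a distance of order $1/N$ from breakdown. No compactness of states or controls is assumed.

## 1. Introduction

Risk-sensitive control goes back to Jacobson [1], who replaced the expected quadratic cost by the expectation of its exponential. This criterion can break down: a strategy that amplifies the noise too much has infinite cost.

Mean-field theory approximates a large population by an infinite one, in which an individual cannot affect the aggregate [2, 3]. Its central conclusion is that decentralized strategies lose nothing asymptotically. In risk-neutral LQG models this has been established for games, for cooperative problems [4], and in the presence of a major agent [5].

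Liu, Firoozi and Breton [6] combine these subjects. They solve risk-sensitive major-minor mean-field games (MFGs) by a variational method, in which the exponential of the optimal cost defines a *risk-neutral measure*. To return to finite populations, they confine states and controls to compact sets. Without such a restriction there is a difficulty. The average of $N$ noises deviates by a fixed amount with probability about $e^{-cN}$, so an exponential criterion cannot neglect this event if its cost is of order $N$.

Costs of this order are natural. The total cost of a population has this size, and dividing it by $N$ inside the exponential removes the risk sensitivity in the limit, as observed in [7]. They also arise in the model of [6] on horizons of order $\log N$ (Section 4.6). The mean-field strategies may then have infinite cost for every $N$, although better decentralized strategies exist. We determine what replaces them.

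Our contributions are the following.

- **The cooperative limit (Theorem 4).** We keep all the couplings of [6], with one type of minor agent and the scaling described in the abstract. The optimal decentralized control converges to the solution of a constrained single-agent problem. This gives a necessary and sufficient condition for decentralization to be asymptotically free.

- **Condensation (Theorems 5 and 6).** Decentralization has a positive cost per agent exactly when the average noise remains random under the risk-neutral measure. Bounded additional information does not remove this cost. If each minor agent observes $d$ of the minor agents' noises, the least loss per agent is of order $1/d$.

- **Nash equilibria beyond breakdown (Theorems 8 and 9).** In the shared-cost game, equilibria exist for every $N$ as soon as the one-agent problem is finite, even if the MFG has no finite-cost solution. Past that threshold, selfish agents with vanishing influence make a nonvanishing effort to limit the aggregate risk. We identify the limits of the symmetric linear equilibria, and we prove nonconvergence to the mean-field strategy for all symmetric finite-cost equilibria.

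Section 2 discusses earlier work. Section 3 develops the variational method for decentralized information. Section 4 contains the main results and an explicit example, and Section 5 concludes.

## 2. Literature Review

### 2.1 Risk-Sensitive Mean-Field Systems

Risk-sensitive MFGs are studied in [8, 9], and models with major agents in [6, 10]. Chen and Huang [11] prove an $\varepsilon$-Nash property for graphon games without compactness restrictions. In these works, individual costs and horizons do not grow with $N$.

The closest cooperative model is that of Wang and Huang [12], who study large-population risk-sensitive LQ control through Riccati equations and their limits. Centralized risk-sensitive control of many cooperative agents is treated in [13], and a robust mean-field control problem in [7]. We are not aware of earlier results that identify the decentralized optimum or Nash equilibria once the mean-field strategies have infinite cost.

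### 2.2 Teams, Entropy and Condensation

Affine rules are optimal in static Gaussian teams, by Radner [14] for quadratic costs and by Krainak, Speyer and Marcus [15] for exponential costs. Proposition 2 is a continuous-time version of the latter result, proved with the change of measure of [6].

The link between exponential costs, log-determinants and $H^\infty$ bounds is due to Glover and Doyle [16]. Our limiting problem is a risk-sensitive relative of mixed $H^2/H^\infty$ control [17]. The finite-population problem turns out to be a logarithmic barrier problem, and our multiplier bounds follow the Slater argument of semidefinite programming [18]. The word "condensation" refers to the similar mechanism in the spherical model of Berlin and Kac [19].

## 3. Variational Approach to Decentralized LQG Risk-Sensitive Problems

Fix $\delta>0$ and $\mathcal T=[0,T]$. Let $w$ be a finite-dimensional standard Wiener process, and let $\mathcal H=L^2(\mathcal T;\mathbb R^{\dim w})$. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. For a Hilbert–Schmidt operator $M$ from $\mathcal H$ to a separable Hilbert space, set
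$$M\dot w=\sum_k Me_k\int_0^Te_k^\top dw,$$
where $(e_k)$ is an orthonormal basis of $\mathcal H$. Define
$$\mathcal E(M)=\sum_{k\ge1}\frac{\delta^{k-1}}{2k}\operatorname{tr}(M^*M)^k .\tag{1}$$
This equals $-\frac1{2\delta}\log\det(I-\delta M^*M)$ if $\delta\|M\|^2<1$, and $+\infty$ otherwise.

**Lemma 1.**

(i) *The expectation $\mathbb E\,e^{\delta\|a+M\dot w\|^2/2}$ is finite if and only if $\delta\|M\|^2<1$. In that case*
$$\frac1\delta\log\mathbb E\,e^{\delta\|a+M\dot w\|^2/2}=\mathcal E(M)+\frac12\langle a,(I-\delta MM^*)^{-1}a\rangle,\tag{2}$$
$$\langle a,(I-\delta MM^*)^{-1}a\rangle=\max_{h\in\mathcal H}\big\{\|a+Mh\|^2-\delta^{-1}\|h\|^2\big\}.\tag{3}$$
*Under the measure with density proportional to $e^{\delta\|a+M\dot w\|^2/2}$, the noise $\dot w$ is Gaussian. Its covariance is $(I-\delta M^*M)^{-1}$ and its mean is the maximizer in (3).*

(ii) *The function $\mathcal E-\frac12\|\cdot\|_2^2$ is nonnegative, convex and lower semicontinuous. On its open domain, $\mathcal E$ is continuously differentiable with gradient $(I-\delta MM^*)^{-1}M$.*

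(iii) *If $M$ consists of two row blocks, or of two column blocks, $M'$ and $M''$, then $\mathcal E(M)\ge\mathcal E(M')+\frac12\|M''\|_2^2$.*

*Proof.* The singular value decomposition reduces (i) to one-dimensional Gaussian integrals. The first term of (1) is $\frac12\|M\|_2^2$, and each further term is a positive multiple of an even power of a Schatten norm. This gives (ii), the gradient being obtained termwise. Adding a block increases the first term by $\frac12\|M''\|_2^2$ and decreases no singular value, which gives (iii). ∎

Consider finitely many agents. Agent $j$ observes a fixed set of coordinates of $w$, which generate a filtration $\mathcal F^j$. A control $u=(u^j)$ is *admissible* if it is square-integrable and each $u^j$ is $\mathcal F^j$-progressively measurable. Its cost is
$$J(u)=\mathbb E\,e^{\delta\Lambda(u)},\qquad \Lambda(u)=\tfrac12\|y(u)\|^2,\qquad y(u)=\mathsf c+\mathsf C\dot w+\mathsf Du,$$
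where $\mathsf c$ is deterministic and $\mathsf D$ acts on the sample paths of $u$.

**Assumption 1.** $\mathsf C$ is Hilbert–Schmidt, $\mathsf D$ is bounded, and $\|\mathsf Du\|\ge\kappa\|u\|$ for some $\kappa>0$.

A control is *affine* if $u=v+K\dot w$, where $v$ is deterministic and $K$ has a square-integrable kernel that is causal and respects the information sets. These operators $K$ form a closed subspace of the Hilbert–Schmidt operators.

**Proposition 2.** *Suppose Assumption 1 holds.*

(i) *Some admissible control has finite cost if and only if $\delta\|\mathsf C+\mathsf DK\|^2<1$ for some such $K$. In that case the optimal control exists, is unique, and is affine.*

(ii) *Let $u^*$ be affine with finite cost, and define its risk-neutral measure by $d\widehat{\mathbb P}=e^{\delta\Lambda(u^*)}d\mathbb P/J(u^*)$. Then $u^*$ is optimal if and only if*
$$\widehat{\mathbb E}\big[(\mathsf D^*y(u^*))^j_t\,\big|\,\mathcal F^j_t\big]=0\quad\text{for all }j\text{ and a.e. }t.\tag{4}$$
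*In that case, every admissible $u$ with finite cost satisfies*
$$\widehat{\mathbb E}[\Lambda(u)-\Lambda(u^*)]\ge\tfrac{\kappa^2}{2}\,\widehat{\mathbb E}\|u-u^*\|^2.\tag{5}$$

*Proof.* Suppose (4) holds and $J(u)<\infty$. By Assumption 1, $\|u\|$ has moments of all orders under $\mathbb P$. By Lemma 1, $d\widehat{\mathbb P}/d\mathbb P\in L^p$ for some $p>1$. Hence $\widehat{\mathbb E}\|u\|^2<\infty$. Expanding the square and using (4) gives (5). Jensen's inequality then yields
$$J(u)/J(u^*)=\widehat{\mathbb E}\,e^{\delta(\Lambda(u)-\Lambda(u^*))}\ge\exp\big(\tfrac{\delta\kappa^2}2\widehat{\mathbb E}\|u-u^*\|^2\big),$$
so $u^*$ is the unique optimal control.

Next suppose that $\delta\|\mathsf C+\mathsf DK\|^2<1$ for some $K$. By Lemma 1, $\log J$ is convex, coercive and lower semicontinuous in $(v,K)$, and its domain is open and nonempty. Let $u^*$ be its affine minimizer.

For affine $\varphi$, the random function $\epsilon\mapsto e^{\delta\Lambda(u^*+\epsilon\varphi)}$ is convex, and its values are integrable on some interval $[-\epsilon_0,\epsilon_0]$. Its difference quotients at zero lie between those for $\epsilon=\pm\epsilon_0$. Dominated convergence therefore gives
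$$\widehat{\mathbb E}\langle\mathsf D^*y(u^*),\varphi\rangle=0.$$
Take $\varphi^j_t=\chi(t)$ and $\varphi^j_t=\chi(t)\mathbf 1_{t\ge s}w^l_s$, where $\chi$ is bounded and deterministic, $s$ is rational, and $j$ observes $w^l$. For a.e. $t$, the variable $(\mathsf D^*y(u^*))^j_t$ is then centered and uncorrelated with the past observations of $j$. These variables are jointly Gaussian under $\widehat{\mathbb P}$, so (4) follows.

Finally, let $\mu=\inf_K\|\mathsf C+\mathsf DK\|^2$ and suppose $\delta\mu\ge1$. Apply the preceding result with a sensitivity $\delta'<1/\mu$. By (2), every admissible $u$ satisfies
$$J(u)\ge\mathbb E\,e^{\delta'\Lambda(u)}\ge(1-\delta'\mu)^{-1/2}.$$
Letting $\delta'\uparrow1/\mu$ gives $J(u)=\infty$. ∎

**Remark 1 (Riccati feedback).** For one agent with full information, (4) is the optimality condition of [6]. If the risk-sensitive Riccati equation has a solution $\Pi$ on $\mathcal T$, its feedback is optimal [1, 20]. For a centered problem started at zero, $\delta^{-1}\log J=\frac12\int_0^T\operatorname{tr}(\sigma\sigma^\top\Pi)\,dt$. By Proposition 2, the usual verification by Girsanov's theorem is needed only for affine controls, for which Novikov's condition holds on short intervals.

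## 4. Major-Minor LQG Risk-Sensitive Mean-Field Systems

### 4.1 Finite-Population Model

The major agent and the minor agents $i=1,\dots,N$ have dynamics
$$\begin{aligned}dx^0_t&=(A_0x^0_t+F_0x^{(N)}_t+B_0u^0_t+b_0(t))dt+N^{-1/2}\sigma_0(t)dw^0_t,\\ dx^i_t&=(Ax^i_t+Fx^{(N)}_t+Gx^0_t+Bu^i_t+b(t))dt+\sigma(t)dw^i_t.\end{aligned}$$
The superscript $(N)$ denotes the average over minor agents. The Wiener processes are independent and the time-dependent coefficients are continuous. Initial states are deterministic, independent of $N$, and equal across minor agents.

With $z^i=x^i-Hx^0-\widehat Hx^{(N)}-\eta$, the cost of minor agent $i$ is
$$\Lambda_i=\tfrac12\langle\widehat Qz^i_T,z^i_T\rangle+\tfrac12\int_0^T\big(\langle Qz^i_t,z^i_t\rangle+2\langle Su^i_t,z^i_t\rangle+\langle Ru^i_t,u^i_t\rangle\big)dt.$$
The major agent's cost $\Lambda_0$ has the same form, with $z^0=x^0-H_0x^{(N)}-\eta_0$ and weights $\widehat Q_0,Q_0,S_0,R_0$.

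**Assumption 2.** $R>0$, $\widehat Q\ge0$ and $Q-SR^{-1}S^\top\ge0$, and the major agent's weights satisfy the same conditions.

This assumption holds throughout. In Sections 4.1–4.4, the agents cooperate to minimize
$$\frac1\delta\log\mathbb E\,e^{\delta\Lambda},\qquad\Lambda=N\Lambda_0+\sum_{i=1}^N\Lambda_i .$$
Thus the major agent has the weight and the volatility of a pool of $N$ minor agents. The case $\sigma_0=0$ and models without a major agent are included.

We use the decentralized information sets of [6]: the major agent observes $w^0$, and minor agent $i$ observes $(w^0,w^i)$. Let $V_N$ be the optimal value. Let $V^c_N$ be the centralized value, for which everyone observes all the noises.

Separating the averages from the deviations gives
$$\begin{aligned}\Lambda={}&\frac12\sum_{i=1}^N\big\|\mathsf C_1(\dot w^i-\dot w^{(N)})+\mathsf D_1(u^i-u^{(N)})\big\|^2\\&+\frac N2\big\|\mathsf c+\mathsf C_2\dot w^{(N)}+N^{-1/2}\mathsf C_0\dot w^0+\mathsf D_2u^{(N)}+\mathsf D_0u^0\big\|^2 ,\end{aligned}\tag{6}$$
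with data independent of $N$. Here $\frac12\|\mathsf C_1\dot w+\mathsf D_1u\|^2$ is the cost of an *isolated agent*, for which $dx=(Ax+Bu)dt+\sigma dw$, $x_0=0$ and $z=x$.

By variation of constants, the operators $\mathsf C_k$ have bounded kernels and are Hilbert–Schmidt. The operators $\mathsf D_1$ and $\mathsf D=[\mathsf D_2\ \ \mathsf D_0]$ are bounded below by some $\kappa>0$. Indeed, for the homogeneous noiseless system, the cost bounds $u+R^{-1}S^\top z$ in $L^2$, and Grönwall's inequality then bounds $z$ and $u$. Hence Proposition 2 applies.

The symmetric affine controls are
$$(u^i,u^0)=v+(K\dot w^i,0)+N^{-1/2}L\dot w^0,\tag{7}$$
where $K$ and $L$ are causal Hilbert–Schmidt operators. Let $\mathcal K$ be the space of the operators $K$, and set
$$M_1(K)=\mathsf C_1+\mathsf D_1K,\qquad M_2(K)=\mathsf C_2+\mathsf D_2K,\qquad M(K,L)=[\,M_2(K)\ \ \ \mathsf C_0+\mathsf DL\,].$$
The cost of the isolated agent is $f(K)=\mathcal E(M_1(K))$, and $f-\frac{\kappa^2}2\|\cdot\|_2^2$ is convex. With $\mathsf C=[\mathsf C_2\ \ \mathsf C_0]$, define
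$$\frac1{\bar\delta}=\inf_{K,L}\max\big\{\|M_1(K)\|^2,\|M(K,L)\|^2\big\},$$
$$g=\sup_h\min_v\Big\{\tfrac12\|\mathsf c+\mathsf Ch+\mathsf Dv\|^2-\tfrac1{2\delta}\|h\|^2\Big\}.\tag{8}$$

**Proposition 3.** *Let $N\ge2$. Then $V_N<\infty$ if and only if $\delta<\bar\delta$. In that case (8) has a unique maximizer $h^*=(\bar h,h^0)$, the optimal control has the form (7), and*
$$V_N=Ng+\min_{K,L}\big\{(N-1)f(K)+\mathcal E(M(K,L))\big\}.\tag{9}$$
*Under its risk-neutral measure, $\dot w^{(N)}$ has mean $\bar h$. Moreover, if $K^\circ$ is the minimizer of $f$, then*
$$V_N^c=Ng+(N-1)f(K^\circ)+e_c,\tag{10}$$
*where $e_c$ is finite and independent of $N$.*

*Proof.* If $V_N<\infty$, the optimal control is affine and unique. It is therefore invariant under permutations of the minor agents, and has the form (7).

Rotate $(w^1,\dots,w^N)$ by an orthogonal matrix with first row $N^{-1/2}(1,\dots,1)$. Under (7), the cost (6) splits into $N$ independent terms. By (2), the criterion equals
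$$(N-1)f(K)+\mathcal E(M)+\tfrac N2\langle a,(I-\delta MM^*)^{-1}a\rangle,\qquad a=\mathsf c+\mathsf Dv,\quad M=M(K,L).$$
It can be made finite exactly when $\delta<\bar\delta$.

Fix $(K,L)$ with $\delta\|M\|^2<1$ and minimize over $v$. At the minimum, $z=(I-\delta MM^*)^{-1}a$ satisfies $\mathsf D^*z=0$. The maximizer in (3) is $h=\delta M^*z$, and $a+Mh=z$. Thus $(v,h)$ is a saddle point of
$$\tfrac12\|\mathsf c+\mathsf Dv+Mh\|^2-\tfrac1{2\delta}\|h\|^2.$$
Since $(M-\mathsf C)h$ lies in the range of $\mathsf D$, the minimum of this expression over $v$ is the function of $h$ in (8). That function is strongly concave. Hence the saddle value is $g$ and $h=h^*$, whatever $(K,L)$ is. This proves (9), and Lemma 1 gives the mean of $\dot w^{(N)}$.

In the centralized problem, rotate the controls as well. The result is $N-1$ copies of the isolated agent and one aggregate problem. Their separate optima have a product risk-neutral measure and jointly satisfy (4). The same saddle argument gives (10), with $e_c=\min_\Theta\mathcal E(\mathsf C+\mathsf D\Theta)$ over all causal $\Theta$. ∎

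### 4.2 Infinite-Population Model

The mean-field method makes each agent respond to its own noise as an isolated agent would. We therefore call (7) a *mean-field strategy* if $K=K^\circ$, allowing any $v$ and $L$. The best aggregate noise amplification compatible with $K$ is
$$\rho(K)=\inf_L\|M(K,L)\|^2.$$
This function is convex and continuous. If $\sigma_0=0$, then $\rho(K)=\|M_2(K)\|^2$. The correct limiting problem is
$$\text{minimize } f(K)\quad\text{subject to}\quad\delta\rho(K)\le1.\tag{11}$$
Let $(K_N,L_N)$ be the minimizer in (9), and write $M_N=M(K_N,L_N)$.

**Theorem 4 (Cooperative limit).** *Let $\delta<\bar\delta$. Problem (11) has a unique solution $K^*$, and*
$$\|K_N-K^*\|_2\to0,\qquad\frac{V_N}N\to g+f(K^*),\qquad\frac{V_N-V_N^c}{N}\to\Delta:=f(K^*)-f(K^\circ).$$
*The loss $\Delta$ is positive if and only if $\delta\rho(K^\circ)>1$. In that case every mean-field strategy has infinite cost for every $N\ge2$. If $\delta\rho(K^\circ)<1$, then $V_N-V_N^c$ is bounded.*

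*Proof.* Since $\delta<\bar\delta$, we may fix $(K^\sharp,L^\sharp)$ with
$$f(K^\sharp)<\infty,\qquad\theta:=\delta\|M^\sharp\|^2<1,\qquad M^\sharp=M(K^\sharp,L^\sharp).\tag{12}$$
The feasible set of (11) is closed and convex and contains $K^\sharp$. Strong convexity and lower semicontinuity of $f$ give a unique solution $K^*$.

For $\epsilon\in(0,1)$, the operator $K_\epsilon=(1-\epsilon)K^*+\epsilon K^\sharp$ satisfies $\delta\rho(K_\epsilon)<1$. Hence $\mathcal E(M(K_\epsilon,L))<\infty$ for some $L$, and (9) gives
$$\limsup_N V_N/N\le g+(1-\epsilon)f(K^*)+\epsilon f(K^\sharp).$$
Each $K_N$ is feasible for (11), so
$$V_N\ge Ng+(N-1)f(K_N),\qquad f(K_N)\ge f(K^*)+\tfrac{\kappa^2}2\|K_N-K^*\|_2^2.$$
Letting $\epsilon\downarrow0$ proves the first two limits, and (10) gives the third.

We have $\Delta=0$ exactly when $K^\circ$ is feasible. If it is not, then $\mathcal E(M(K^\circ,L))=\infty$ for all $L$. If $\delta\rho(K^\circ)<1$, the last assertion follows by taking $K=K^\circ$ in (9). ∎

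### 4.3 Condensation of the Risk-Neutral Measure

Let $\widehat{\mathbb P}_N$ be the risk-neutral measure of the optimal decentralized control. Write the covariance of $\dot w^{(N)}$ under $\widehat{\mathbb P}_N$ as $N^{-1}I+Z_N$.

We use the following fact twice. A bounded sequence of operators $Y_n$ has a subsequence converging to some $Y$ in the weak operator topology, and along it
$$\|X^*(Y_n-Y)X\|_1\to0\quad\text{for every Hilbert–Schmidt }X.\tag{13}$$
This is immediate for $X$ of finite rank, and follows in general by approximation.

**Theorem 5 (Condensation).** *Let $\delta<\bar\delta$. The sequence $(Z_N)$ is relatively compact in trace norm. If $Z_N\to Z$ along a subsequence, then for each fixed $k$ the law of $(w^1,\dots,w^k)$ under $\widehat{\mathbb P}_N$ converges weakly, along that subsequence, to the law of*
$$\Big(\int_0^\cdot(\bar h_s+\xi_s)\,ds+\widetilde w^i\Big)_{1\le i\le k}.$$
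*Here $\xi,\widetilde w^1,\dots,\widetilde w^k$ are independent and centered Gaussian. The covariance of $\xi$ is $Z$, and that of $\dot{\widetilde w}{}^i$ is $(I-\delta M_1(K^*)^*M_1(K^*))^{-1}$. Moreover:*

(i) *If $\Delta=0$, then $Z=0$, so propagation of chaos holds.*

(ii) *If $\Delta>0$, then every limit $Z$ is nonzero, and there are $c,C>0$ such that, for large $N$,*
$$\frac cN\le1-\delta\|M_N\|^2\le\frac CN,\qquad V_N\ge N(g+f(K^*))+\frac{\log N}{2\delta}-C.$$

(iii) *If $\sigma_0=0$, then $Z$ has finite rank and $V_N\le N(g+f(K^*))+C\log N$.*

*Proof.* Set
$$Y_N=N^{-1}(I-\delta M_NM_N^*)^{-1},\qquad\tau_N=\operatorname{tr}(Y_N-N^{-1}I)=\delta\operatorname{tr}(M_N^*Y_NM_N).$$
By Lemma 1, $(\sqrt N\dot w^{(N)},\dot w^0)$ has covariance $(I-\delta M_N^*M_N)^{-1}=I+\delta NM_N^*Y_NM_N$. Therefore
$$Z_N=\delta M_2(K_N)^*Y_NM_2(K_N),\qquad\operatorname{tr}Z_N\le\tau_N.\tag{14}$$
The first-order condition for (9) reads
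$$(1-N^{-1})\langle\nabla f(K_N),K-K_N\rangle_2+\langle Y_NM_N,M(K,L)-M_N\rangle_2=0\tag{15}$$
for all $(K,L)$, where $\nabla f$ is the gradient in $\mathcal K$.

Take $(K,L)=(K^\sharp,L^\sharp)$. Since $Y_N\ge N^{-1}I$, (12) gives
$$\langle Y_NM_N,M_N-M^\sharp\rangle_2\ge\tfrac12\operatorname{tr}(M_N^*Y_NM_N)-\tfrac12\operatorname{tr}(M^{\sharp*}Y_NM^\sharp)\ge\frac{(1-\theta)\tau_N}{2\delta}-\frac{\|M^\sharp\|_2^2}{2N}.$$
As $(K_N)$ is bounded, it follows that
$$\tau_N\le C\big(\|\nabla f(K_N)\|_2+N^{-1}\big).\tag{16}$$
Now $\nabla f(K_N)\to\nabla f(K^*)$. Hence $\tau_N$ and $\|Y_N\|\le\tau_N+N^{-1}$ are bounded. Compactness of $(Z_N)$ follows from (13), (14) and $K_N\to K^*$.

Under $\widehat{\mathbb P}_N$, the deviations $\dot w^i-\dot w^{(N)}$ are centered and independent of $\dot w^{(N)}$. Their cross-covariances are
$$(\mathbf 1_{i=j}-N^{-1})\big(I-\delta M_1(K_N)^*M_1(K_N)\big)^{-1}.$$
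Thus the Gaussian processes $(w^1,\dots,w^k)$ have convergent means and covariances. Their increments have variance at most $C|t-s|$, which gives tightness and the asserted weak limit.

(i) If $\Delta=0$, then $\nabla f(K^*)=0$. By (14) and (16), $\operatorname{tr}Z_N\to0$.

(ii) If $\Delta>0$, then $\nabla f(K^*)\ne0$. Varying only $K$ in (15) gives
$$(1-N^{-1})\|\nabla f(K_N)\|_2\le\|\mathsf D_2\|\,\|Y_NM_2(K_N)\|_2\le\|\mathsf D_2\|\big(\delta^{-1}\|Y_N\|\operatorname{tr}Z_N\big)^{1/2}.$$
Both $\|Y_N\|$ and $\operatorname{tr}Z_N$ are bounded above, so both are bounded away from zero for large $N$. The estimates follow from $1-\delta\|M_N\|^2=1/(N\|Y_N\|)$, from (9), and from
$$\mathcal E(M_N)\ge-\tfrac1{2\delta}\log(1-\delta\|M_N\|^2).$$

(iii) If $\sigma_0=0$, then $\mathsf C_0=0$, and Lemma 1(iii) gives $L_N=0$. Hence
$$\big(I-\delta M_2(K_N)^*M_2(K_N)\big)(Z_N+N^{-1}I)=N^{-1}I.$$
The range of $Z$ therefore lies in the kernel of $I-\delta M_2(K^*)^*M_2(K^*)$, which is finite-dimensional.

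For the upper bound, use $L=0$ and $K=K_\epsilon$ with $\epsilon=1/N$ in (9). Then $f(K)\le f(K^*)+C/N$. The eigenvalues of $\delta M_2(K)^*M_2(K)$ are at most $1-(1-\theta)/N$ and have a bounded sum. Only boundedly many exceed $1/2$, so $\mathcal E(M_2(K))\le C\log N$. ∎

**Remark 2 (The common noise).** Under $\mathbb P$ the noises are independent and their average vanishes. The factor $\xi$ exists only under the risk-neutral measure, and it can be present in a model without a major agent. By (4), when $\Delta>0$ the agents act optimally by behaving as if the population were exposed to an unobserved common shock.

### 4.4 Larger Information Sets

Suppose each minor agent observes $w^0$ and a fixed set of at most $d$ of the noises $w^1,\dots,w^N$, including its own. The major agent still observes $w^0$. Let $V_{N,d}$ be the best value over all such observation patterns and all admissible controls.

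**Theorem 6.** *Let $\delta<\bar\delta$ and $\Delta>0$. There are $c,C>0$, independent of $N$ and $d$, such that*
$$V_{N,d}-V_N^c\ge cN/d-C.$$
*For fixed $d$, as $N\to\infty$ along multiples of $d$, we have $\limsup\,(V_{N,d}-V_N^c)/N\le\Delta/d$.*

*Proof.* Fix an observation pattern. Its optimal control is affine by Proposition 2. Let $K_{ij}$ be the response of $u^i$ to $w^j$, and let $\mathbf M$ be the map from all the noises to all the outputs in (6). Set
$$E_{ij}=K_{ij}-\mathbf 1_{i=j}K^\circ,\qquad\bar E_j=\frac1N\sum_iE_{ij},\qquad\bar K=\frac1N\sum_{i,j}K_{ij}.$$

Restrict $\mathbf M$ to inputs $(N^{-1/2}h,\dots,N^{-1/2}h,h')$ and keep only the aggregate output. The resulting operator is $M(\bar K,\bar L)$ for some $\bar L$, so $\delta\rho(\bar K)<1$. The same restriction in (3) shows that the second term of (2) is at least $Ng$.

Let $r>0$ be the distance from $K^\circ$ to the feasible set of (11). Then $\|\sum_{i,j}E_{ij}\|_2\ge Nr$. At most $Nd$ of the $E_{ij}$ are nonzero, so
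$$\sum_{i,j}\|E_{ij}\|_2^2\ge Nr^2/d.\tag{17}$$

Delete the $w^0$ column of $\mathbf M$, and split the remainder into its deviation rows $\mathbf M'$ and its aggregate row $\mathbf M''$. If all the $E_{ij}$ vanish, then $\mathbf M'=\mathsf p\otimes M_1(K^\circ)$, where $\mathsf p$ projects $\mathbb R^N$ onto the vectors with zero sum. At that point, $\mathcal E$ has value $(N-1)f(K^\circ)$ and gradient $\mathsf p\otimes\nabla\mathcal E(M_1(K^\circ))$. Each block of this gradient is orthogonal to $\mathsf D_1\mathcal K$, because $K^\circ$ minimizes $f$. Lemma 1(ii) gives
$$\mathcal E(\mathbf M')\ge(N-1)f(K^\circ)+\frac{\kappa^2}2\sum_{i,j}\|E_{ij}-\bar E_j\|_2^2.$$
The $j$th block of $\mathbf M''$ is $N^{-1/2}M_2(K^\circ)+\sqrt N\,\mathsf D_2\bar E_j$. Hence
$$\|\mathbf M''\|_2^2\ge\frac{\kappa^2N}2\sum_j\|\bar E_j\|_2^2-\|M_2(K^\circ)\|_2^2.$$
By Lemma 1(iii),
$$\mathcal E(\mathbf M)\ge(N-1)f(K^\circ)+\frac{\kappa^2}4\sum_{i,j}\|E_{ij}\|_2^2-C.$$
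Together with (10) and (17), this proves the lower bound.

For the upper bound, form groups of size $d$, and let $\bar w^i$ be the average noise in the group of agent $i$. In (7), replace $K\dot w^i$ by $K^\circ(\dot w^i-\dot{\bar w}^i)+K\dot{\bar w}^i$. With the best $v$, the criterion equals
$$Ng+(N-N/d)f(K^\circ)+(N/d-1)f(K)+\mathcal E(M(K,L)).$$
Take $K=K_\epsilon$ and $L$ as in the proof of Theorem 4. Then let $N\to\infty$ and $\epsilon\downarrow0$. ∎

### 4.5 Nash Equilibria

We now show that selfish agents can enforce a constraint of the same kind.

**Assumption 3.** The initial states and $b,b_0,\eta,\eta_0,F,G,H,\widehat H$ vanish. The major agent uses a fixed linear feedback of $(x^0,x^{(N)})$, with bounded coefficients independent of $N$.

Minor agent $i$ observes $w^i$ and minimizes
$$J_i=\mathbb E\exp\big(\delta(\Lambda_i+N\Lambda_0)\big).$$
It bears its own cost and that of the major agent, as a member of a clearing house might. By linearity,
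$$N\Lambda_0=\tfrac12\|y\|^2,\qquad y=U\dot w^0+\frac1{\sqrt N}\sum_{j=1}^Ns^j,\qquad s^j=\mathcal G(\sigma\dot w^j+Bu^j).$$
The operators $U$ and $\mathcal G$ do not depend on $N$. They are Hilbert–Schmidt, since $y$ is now a function of the states alone. For fixed centered strategies the shared cost is of order one, and each agent's influence on it is of order $N^{-1/2}$.

**Assumption 4.** For $N=1$, some admissible control has $J_1<\infty$.

For $K$ with $f(K)<\infty$, set $X(K)=\mathcal G(\sigma+BK)$ and $\Sigma(K)=(I-\delta M_1(K)^*M_1(K))^{-1}$. Define the trace-class operators
$$\Gamma(K)=UU^*+X(K)X(K)^*,\qquad\widetilde\Gamma(K)=UU^*+X(K)\Sigma(K)X(K)^*,$$
$$\Gamma_N=(1-N^{-1})\Gamma+N^{-1}\widetilde\Gamma.$$
They satisfy $\Gamma\le\Gamma_N\le\widetilde\Gamma$.

Suppose agent $i$ uses $K'\dot w^i$ and every other agent $j$ uses $K\dot w^j$. Changing measure by $e^{\delta\Lambda_i}$ and applying Lemma 1 twice, we obtain
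$$\frac1\delta\log J_i=f(K')-\frac1{2\delta}\log\det\Big(I-\delta(1-N^{-1})\Gamma(K)-\delta N^{-1}\widetilde\Gamma(K')\Big).\tag{18}$$
The cost is finite exactly when $f(K')<\infty$ and the operator inside the determinant is positive definite. By Proposition 2, Assumption 4 thus provides an operator $K^\sharp$ and a number $\epsilon>0$ with
$$f(K^\sharp)<\infty,\qquad\delta\widetilde\Gamma(K^\sharp)\le(1-2\epsilon)I.\tag{19}$$

In the infinite-population game, an agent regards $y$ as exogenous and independent of its own noise. Its cost factorizes, so a best response with finite cost must be $u^\circ=K^\circ\dot w^i$. The aggregate $y$ is then Gaussian with covariance $\Gamma(K^\circ)$. Consequently, the MFG has a finite-cost solution if and only if
$$\beta:=\delta\|\Gamma(K^\circ)\|<1.$$
If $\beta\ge1$, the profile $u^\circ$ also has infinite cost for every $N$, by (18).

For a bounded operator $Y\ge0$, define
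$$f_Y(K)=f(K)+\tfrac12\operatorname{tr}\big(Y\widetilde\Gamma(K)\big),$$
with $f_Y=+\infty$ outside the domain of $f$. The second term charges an agent for its contribution to the aggregate risk.

**Lemma 7.** *Under Assumptions 3 and 4, $f_Y$ is strongly convex and has a unique minimizer $\mathsf K(Y)$. On each set $\{0\le Y\le mI\}$, the quantities $f(\mathsf K(Y))$, $\|\mathsf K(Y)\|_2$ and $\|\Sigma(\mathsf K(Y))\|$ are bounded. On that set, $\mathsf K$ is continuous from the weak operator topology to $\|\cdot\|_2$.*

*Proof.* For every $\varphi$,
$$\langle\varphi,X(K)\Sigma(K)X(K)^*\varphi\rangle=\max_h\big\{2\langle\varphi,X(K)h\rangle+\delta\|M_1(K)h\|^2-\|h\|^2\big\}$$
is convex in $K$. Hence $\operatorname{tr}(Y\widetilde\Gamma)$ is nonnegative, convex and continuously differentiable on the domain of $f$. So $f_Y$ is strongly convex and lower semicontinuous, and its minimizer exists and is unique. The bounds follow from
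$$f(\mathsf K(Y))\le f(K^\sharp)+\tfrac m2\operatorname{tr}\widetilde\Gamma(K^\sharp).$$

Let $Y_n\to Y$ weakly in the given set, and write $K_n=\mathsf K(Y_n)$ and $K=\mathsf K(Y)$. Adding the two strong convexity inequalities gives
$$\kappa^2\|K_n-K\|_2^2\le\tfrac12\operatorname{tr}\big[(Y_n-Y)(\widetilde\Gamma(K)-\widetilde\Gamma(K_n))\big]\le C\|\mathcal G^*(Y_n-Y)\mathcal G\|_1.$$
The right-hand side tends to zero by (13). ∎

We call $K$ a *symmetric linear equilibrium* if the profile $u^j=K\dot w^j$ has finite cost and no minor agent gains by any admissible deviation, linear or not.

**Theorem 8 (Nash equilibria).** *Suppose Assumptions 3 and 4 hold.*

(i) *A symmetric linear equilibrium exists for every $N$. If $\beta<1$, these equilibria can be chosen to converge to $K^\circ$.*

(ii) *Every sequence $(K_N)$ of symmetric linear equilibria is relatively compact in $\mathcal K$. Each limit point $K$ satisfies, for some $Y\ge0$ of finite rank, the consistency conditions*
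$$K=\mathsf K(Y),\qquad\delta\Gamma(K)\le I,\qquad(I-\delta\Gamma(K))Y=0.\tag{20}$$

(iii) *If $\beta>1$, then every limit point has $Y\ne0$, $K\ne K^\circ$ and $\delta\|\Gamma(K)\|=1$. There are $c,C>0$ such that, for large $N$,*
$$\frac cN\le1-\delta\|\Gamma(K_N)\|\le\frac CN,\qquad c\log N\le\log J_i\le C\log N.$$

*Proof.* *Step 1: the equilibrium equation.* Suppose the profile $K$ has finite cost, and set
$$Y=N^{-1}\big(I-\delta\Gamma_N(K)\big)^{-1}.\tag{21}$$
By Proposition 2, an agent's best response is affine. By (2), its deterministic part vanishes. The function (18) is convex in $K'$ by Lemma 1, and its derivative at $K'=K$ equals that of $f_Y$. Hence $K$ is a symmetric linear equilibrium if and only if $K=\mathsf K(Y)$.

*Step 2: a capped equation.* For $m>0$, let
$$\psi(\lambda)=1/\max\{N(1-\lambda),1/m\}.$$
This function is continuous, with values in $(0,m]$. Let $\mathcal C_m$ be the closed convex hull of $\{\mathsf K(Y):0\le Y\le mI\}$. By Lemma 7, $\mathcal C_m$ is compact and lies in a sublevel set of $f$. The map $K\mapsto\mathsf K(\psi(\delta\Gamma_N(K)))$ is continuous from $\mathcal C_m$ to itself. Schauder's theorem gives a solution of
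$$K=\mathsf K(Y),\qquad Y=\psi(\delta\Gamma_N(K)).\tag{22}$$

*Step 3: a bound independent of $m$ and $N$.* Consider any solution of (22). Let $(e_k)$ be an orthonormal eigenbasis of $\delta\Gamma_N(K)$, with eigenvalues $\lambda_k$. Put $\gamma_k=\delta\langle e_k,\widetilde\Gamma(K^\sharp)e_k\rangle$. From $f_Y(K)\le f_Y(K^\sharp)$, $f\ge0$ and $\Gamma_N\le\widetilde\Gamma$, we obtain
$$\sum_k\psi(\lambda_k)(\lambda_k-\gamma_k)\le2\delta f(K^\sharp).$$
If $\lambda_k\ge1-\epsilon$, the $k$th term is at least $\epsilon\psi(\lambda_k)$, by (19). Otherwise $\psi(\lambda_k)\le1/\epsilon$, and the term is at least $-\gamma_k/\epsilon$. Therefore
$$\|Y\|\le m_0:=\frac{1+2\delta f(K^\sharp)}\epsilon+\frac{\delta\operatorname{tr}\widetilde\Gamma(K^\sharp)}{\epsilon^2}.$$

*Step 4: proof of (i).* Choose $m>m_0$. Then $\psi(\lambda_k)<m$ for all $k$, so $N(1-\lambda_k)=1/\psi(\lambda_k)\ge1/m_0$. The cost is thus finite and (21) holds. By Step 1, $K$ is an equilibrium.

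If $\beta<1$, choose $m=2/(N(1-\beta))$ instead. The sets $\mathcal C_m$ shrink to $\mathsf K(0)=K^\circ$ as $N\to\infty$, and $\delta\|\Gamma_N\|\to\beta$ uniformly on them. For large $N$ the cap is again inactive, so the solutions of (22) are equilibria converging to $K^\circ$.

*Step 5: proof of (ii) and (iii).* Any equilibrium $K_N$, with $Y_N$ given by (21), solves (22) for sufficiently large $m$. Hence $\|Y_N\|\le m_0$. Every subsequence has a further subsequence along which $Y_N\to Y$ weakly. By Lemma 7, along it $K_N\to K=\mathsf K(Y)$ and
$$\|\Gamma_N(K_N)-\Gamma(K_N)\|\le C/N.$$
Passing to the limit in $\delta\Gamma_N(K_N)\le I$ and $(I-\delta\Gamma_N(K_N))Y_N=N^{-1}I$ gives (20). Since $\Gamma(K)$ is compact, $Y$ has finite rank.

Let $\beta>1$. Then $K^\circ$ violates the inequality in (20), so $K\ne K^\circ$ and $Y\ne0$. The last condition in (20) forces $\delta\|\Gamma(K)\|=1$. No subsequence of $(Y_N)$ can tend to zero, so $\liminf\|Y_N\|>0$. The first estimate in (iii) follows from
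$$\frac1{N\|Y_N\|}=1-\delta\|\Gamma_N(K_N)\|\le1-\delta\|\Gamma(K_N)\|\le\frac1{N\|Y_N\|}+\frac CN.$$
In (18), $f(K_N)$ and $\operatorname{tr}\Gamma_N(K_N)$ are bounded. The largest eigenvalue contributes at least $c\log N$. Only boundedly many eigenvalues exceed $1/2$, each contributing at most $C\log N$, and the others contribute a bounded amount. This proves the second estimate. ∎

Nonlinear strategies can have finite cost while agreeing with $u^\circ$ outside a rare event. The next result shows that they cannot restore the mean-field prediction in a symmetric equilibrium.

**Theorem 9.** *Suppose Assumptions 3 and 4 hold. There is a constant $C$ such that, for every $N$, every symmetric Nash equilibrium with finite cost, linear or not, satisfies*
$$\log\mathbb E\,e^{\langle\varphi,s^1\rangle}+\tfrac12\|U^*\varphi\|^2\le\frac{\|\varphi\|^2}{2\delta}+C\quad\text{for all }\varphi.\tag{23}$$
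*If $\beta>1$, there is no sequence of such equilibria along which $\|u^1-u^\circ\|\to0$ in probability.*

*Proof.* We use the Hubbard–Stratonovich linearization [21]. Let $(\zeta_k)$ be independent standard normal variables, independent of the noises, and put $\zeta(y)=\sum_k\zeta_k\langle e_k,y\rangle$ for an orthonormal basis $(e_k)$ of the output space. Then $\mathbb E[e^{\sqrt\delta\,\zeta(y)}\mid y]=e^{\delta\|y\|^2/2}$.

Let $s^\sharp$ and $\Lambda^\sharp$ be the values of $s^1$ and $\Lambda_1$ under $u^\sharp=K^\sharp\dot w^1$. Define
$$\omega=\mathbb E\big[e^{\sqrt\delta\,\zeta(U\dot w^0)}\mid\zeta\big],\qquad\alpha=\mathbb E\big[e^{\sqrt{\delta/N}\,\zeta(s^1)}\mid\zeta\big],\qquad\alpha_\sharp=\mathbb E\big[e^{\delta\Lambda^\sharp+\sqrt{\delta/N}\,\zeta(s^\sharp)}\mid\zeta\big].$$
By conditional independence, $\mathcal I:=\mathbb E\,e^{\delta\|y\|^2/2}=\mathbb E[\omega\alpha^N]$. The deviation $u^\sharp$ is not profitable, so Hölder's inequality gives
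$$\mathcal I\le J_1\le\mathbb E[\omega\alpha^{N-1}\alpha_\sharp]\le\mathcal I^{1-1/N}\big(\mathbb E[\omega\alpha_\sharp^N]\big)^{1/N}.$$
Since $\mathcal I<\infty$, we obtain $\mathcal I\le\mathbb E[\omega\alpha_\sharp^N]$.

The last expectation equals $\mathbb E\exp(\delta\sum_j\Lambda_j+\delta\|y\|^2/2)$ for the profile in which all minor agents use $K^\sharp$. By Lemma 1 and (19), its value is
$$e^{N\delta f(K^\sharp)}\det\big(I-\delta\widetilde\Gamma(K^\sharp)\big)^{-1/2}\le e^{CN}.$$
Now insert $\frac\delta2\|y\|^2\ge\sqrt N\langle\varphi,y\rangle-\frac N{2\delta}\|\varphi\|^2$ into $\mathcal I$. Using independence, taking logarithms and dividing by $N$ gives (23).

If $u^1\to u^\circ$ in probability, Fatou's lemma and (23) give
$$\langle\varphi,\Gamma(K^\circ)\varphi\rangle\le\delta^{-1}\|\varphi\|^2+2C\quad\text{for all }\varphi.$$
Scaling $\varphi$ shows that $\beta\le1$. ∎

**Remark 3 (A strategic major agent).** Suppose $\sigma_0=0$ and the major agent's feedback is zero. Let it instead minimize $\mathbb E\,e^{\delta_0N\Lambda_0}$, with $0<\delta_0\le\delta$, and give all agents the information sets of Section 4.1. At an equilibrium of Theorem 8, each risk-neutral measure is centered and makes $w^0$ independent of the other noises. Condition (4) therefore holds for all $N+1$ agents, and the profile with $u^0=0$ is a Nash equilibrium of the full game.

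**Remark 4 (Truncation changes the limit).** Replace the shared cost by the $m$-Lipschitz function $\frac12\min(\|y\|,m)^2$, and put $\epsilon_N=m/\sqrt N$. Whatever the other agents do, independence shows that a best response $u$ satisfies
$$\mathbb E\,e^{\delta(\Lambda_i(u)-\epsilon_N\|s^i(u)\|)}\le\mathbb E\,e^{\delta(\Lambda_i(u^\circ)+\epsilon_N\|s^i(u^\circ)\|)}.$$
Under the isolated agent's risk-neutral measure, Jensen's inequality and (5) give
$$\widehat{\mathbb E}\|u-u^\circ\|^2\le C\epsilon_N\big(1+\widehat{\mathbb E}\|u-u^\circ\|\big).$$
Thus all equilibria of the truncated game converge in probability to $u^\circ$, for every fixed $m$. When $\beta>1$, this is the opposite of Theorem 9, however large $m$ is.

### 4.6 A Toy Model

Let $T=1$ and $q>0$, take zero initial states, and set
$$dx^0=u^0dt,\qquad dx^i=u^idt+dw^i,$$
$$\Lambda_i=\tfrac12\int_0^1(u^i)^2dt,\qquad\Lambda_0=\tfrac12\int_0^1(u^0)^2dt+\tfrac q2\big(x^0_1-x^{(N)}_1\big)^2.$$
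Here $K^\circ=0$, $g=0$ and $\rho(0)=q$.

*Cooperative problem.* For $f(K)<\infty$, let $\nu(K)=\langle a,\Sigma(K)a\rangle$ with $a=(I+K^*)\mathbf 1$. Since $M_2(K)^*M_2(K)=K^*K+q\,aa^*$, the constraint in (11) is $\delta q\,\nu(K)\le1$.

For $p>0$ with $1+(1-\delta)p>0$, give the isolated agent the additional terminal cost $px_1^2/2$. By Remark 1, its optimal control $K_p$ and its value are
$$u_t=-\frac{p\,x_t}{1+(1-\delta)p(1-t)},\qquad\phi(p)=\frac{\log(1+(1-\delta)p)}{2(1-\delta)}.$$
Here and below, removable singularities are filled in by continuity. By Lemma 1,
$$\phi(p)=\min_K\big\{f(K)-\tfrac1{2\delta}\log(1-\delta p\,\nu(K))\big\}.$$
Differentiating in $p$ at the minimizer gives $\nu(K_p)=1/(1+p)$. The same identity shows that $K_p$ minimizes $f$ subject to $\nu\le1/(1+p)$.

Hence $K^*=K_{\delta q-1}$ for $1/q<\delta<1+1/q$. A slightly larger $p$ gives strict feasibility, so $\bar\delta\ge1+1/q$. Conversely, $\delta\|M_2(K)\|^2<1$ requires the single-agent problem with $p=q$ to have a finite value. That value tends to infinity as $\delta\uparrow1+1/q$, so $\bar\delta=1+1/q$. Substitution yields
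$$\Delta=\frac{\log\big(\delta+\delta q(1-\delta)\big)}{2\delta(1-\delta)}-\frac{\log(\delta q)}{2\delta}.$$

In the centralized problem both controls act on the aggregate. For $\delta<2+1/q$ and every $N$,
$$V_N^c=\frac{\log(1+(2-\delta)q)}{2(2-\delta)}.$$
There are therefore three regimes in which the centralized value is finite.

| Risk sensitivity | Centralized value | Decentralized value |
|---|---|---|
| $\delta<1/q$ | independent of $N$ | bounded in $N$ |
| $1/q<\delta<1+1/q$ | independent of $N$ | $N\Delta$ plus a term of order $\log N$ |
| $1+1/q\le\delta<2+1/q$ | independent of $N$ | infinite for every $N\ge2$ |

*Game.* Let $u^0=0$ and $\delta=1$. Assumption 4 holds for every $q$, and $\beta=q$. If the other agents' terminal states are centered Gaussian with variance $v$, integrating them out leaves agent $i$ with the terminal weight
$$p=\frac{q/N}{1-q(1-1/N)v}.$$
Its best response is $u^i=-px^i$, whose terminal variance is $(1-e^{-2p})/(2p)$. The symmetric linear equilibrium is thus given by the unique positive root $p_N$ of
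$$1=\frac q{Np}+q\Big(1-\frac1N\Big)\frac{1-e^{-2p}}{2p}.$$
If $q\le1$, then $p_N\to0$. If $q>1$, then $p_N$ converges to the positive root of $2p=q(1-e^{-2p})$.

*Coefficients independent of $N$.* Finally, consider on $[0,T]$, with zero initial states,
$$dx^0=(x^0+x^{(N)})dt,\qquad dx^i=u^idt+dw^i,\qquad J_i=\mathbb E\exp\Big(\tfrac12\int_0^T(u^i)^2dt+\tfrac12(x^0_T)^2\Big).$$
After adding a zero coordinate to the states, this is an instance of the model of [6] with a passive major agent. Its mean-field solution is $u=0$, with $J_i=1$, on every horizon.

In the finite population, $x_T^0=N^{-1}\sum_i\int_0^T(e^{T-t}-1)\,dx^i_t$. Put $\vartheta=\int_0^T(e^{T-t}-1)^2dt$. The time change $t\mapsto\vartheta^{-1}\int_0^t(e^{T-s}-1)^2ds$ turns this game into the preceding one, with
$$q=\vartheta/N\sim e^{2T}/(2N).$$
The transition therefore occurs at $T=\frac12\log(2N)+o(1)$. On longer horizons the mean-field strategies have infinite cost, whereas an exact decentralized equilibrium with finite cost exists for all $N$ and $T$. This does not conflict with $\varepsilon$-Nash results in which $T$ is fixed as $N\to\infty$.

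## 5. Conclusions

When aggregate fluctuations carry a cost of order $N$, the breakdown of the mean-field strategies can be followed by a second regime of decentralized control. In the cooperative problem, this regime is governed by an $H^\infty$ constraint, has a positive cost of decentralization, and shows a common noise under the risk-neutral measure. In the shared-cost game, selfish agents enforce a similar constraint, and exact equilibria persist where the MFG has no finite-cost solution.

The game results use Assumption 3, and we have not classified asymmetric or nonlinear equilibria. We have also not treated state observations in coupled dynamics, which can carry information about the aggregate.
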